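\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{prop}{\sc Proposition}
\newtheorem{defn}{\sc Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Bud}{\mathrm{Bud}}

\begin{document}
\title{\textbf{Robust Bilateral Trading beyond Posted Prices:\\ A Sharp Guarantee under Expected Budget Balance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bilateral trade with private values in $[0,1]$. The designer knows the marginal densities of value and cost, and the agents know their joint density. Malik (2022) finds that a posted price is optimal among robustly truthful, individually rational mechanisms that balance the budget at every profile. A posted price can secure an arbitrarily small fraction of $W$, the first-best gains from trade under the least favourable joint distribution. We show that if the budget need only balance in expectation, the fraction attainable for all marginals is exactly $\kappa=0.9167\ldots$. Under every joint density, some Bayesian incentive compatible, interim individually rational mechanism with no expected deficit obtains $\kappa W-\epsilon$. A designer who serves sufficiently many pairs obtains the same amount per pair knowing only the marginals, whichever equilibria are played, with no expected deficit in total. No mechanism improves on $\kappa$ when the value distribution is a vanishing shift of a cost distribution with a Riemann integrable density. For uniform marginals shifted by $\delta$, our guarantee is $\kappa\delta$, while dominant strategy, ex-post individually rational mechanisms with no expected deficit guarantee only $O(\delta^2\ln^2(1/\delta))$.
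\end{abstract}

\section{Introduction}

We study a designer who must arrange trade between a buyer and a seller without knowing how their types are correlated. She knows the distribution $F$ of the value and the distribution $G$ of the cost. The agents know the joint distribution. This is the model of Malik (2022), who considers direct mechanisms that are incentive compatible and individually rational under every consistent joint distribution, and budget-balanced at every profile. In that class, Malik finds that Bayesian and dominant strategy mechanisms have the same worst-case gains from trade, and that one posted price is optimal.

We ask how far this guarantee can be raised. There is a natural ceiling. Even a designer who observed the types could guarantee only
\[
W=\int_0^1\big(G(p)-F(p)\big)^+dp,
\]
the first-best gains when value and cost are comonotone. Posted prices can fall far below it. If the cost is uniform on $[0,0.99]$ and the value is uniform on $[0.01,1]$, the best price guarantees about one percent of $W$.

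We retain the designer's information and voluntary interim participation, and make two changes. Mechanisms may be indirect, and the budget need only balance in expectation over the pairs that the designer serves. Both are natural for a trading platform. The designer can then guarantee, up to an arbitrarily small loss, the fraction $\kappa=0.9167\ldots$ of $W$. Each pair may have its own joint distribution and may play any equilibrium. The designer never elicits these distributions. She adjusts one number, the weight placed on the budget, in response to her cash flow. The same construction gives $\kappa W$ in the min-max problem, where there is one pair and the designer observes its joint distribution.

The constant cannot be improved. When $F$ is a shift of $G$ by $\delta$ and $G$ has a Riemann integrable density, the min-max value is $(\kappa+o(1))\delta$, whereas a posted price guarantees $O(\delta^2)$. We also show that relaxing the budget does little for dominant strategy mechanisms when the marginals are uniform. Under an expected budget constraint, the equivalence of Bayesian and dominant strategy mechanisms therefore fails by an unbounded factor.

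The closest results concern independent types with known distributions, as in Myerson and Satterthwaite (1983). Deng, Mao, Sivan and Wang (2022) obtain a constant fraction of the first best, and Liu, Qin, Ren and Wang (2026) show that the sharp fraction is $1/2$. Their benchmark is larger than ours. Applied to $W$, their theorem gives $W/2$ for one known joint distribution, whereas we obtain $\kappa W$ for all of them. Our worst distribution is assembled from reflected priors with extreme atoms, like those in their tight example. Bergemann, Cai, Wang, Wu and Xu (2026) extend the one-half bound by coupling exponential clocks, and Bei, Li, Wu and Zhou (2026) use random contractions of quantiles. We borrow this idea in Lemma \ref{lem:couple}, which requires a different coupling.

With correlated types, Cr\'emer and McLean (1988) and McAfee and Reny (1992) remove information rents when the joint distribution is known and beliefs satisfy a spanning condition. We assume no such condition. Dobzinski and Shaulker (2024) approximate total welfare under arbitrary correlation, which does not yield a guarantee for gains from trade. Babaioff, Nisan and Shaulker (2026) show that dominant strategy mechanisms that never run a deficit obtain no constant fraction of the first best. Hartline (2026) separates indirect from truthful mechanisms for unknown independent priors.

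Our bound on all equilibria follows the method of Brooks and Du (2021, 2024): order the messages, add up one-step incentive constraints, and choose transfers that cancel the remainder. Balancing the budget across trades, with a phase that collects profit, appears in the online pricing model of Bernasconi, Castiglioni, Celli and Fusco (2024).

Section \ref{model} sets out the model and Section \ref{results} states the results. Section \ref{proofs} constructs the mechanisms, and Section \ref{worst} constructs the worst distributions. Two calculus lemmas are proved in the Appendix.

\section{Model}\label{model}

A seller can supply one object at cost $c\in[0,1]$ to a buyer with value $v\in[0,1]$. The marginal distributions $F$ of $v$ and $G$ of $c$ have densities. Let $\mathcal H$ be the set of joint distributions that have a density and these marginals. Each agent knows his own type and the true $H\in\mathcal H$.

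\subsection{Mechanisms and constraints}

A mechanism specifies message sets and bounded measurable functions $(q,t_b,t_s)$ of the messages. These are the probability of trade, the buyer's payment and the seller's receipt. Payoffs are $vq-t_b$ and $t_s-cq$. An equilibrium is a Bayes--Nash equilibrium, possibly mixed, in which almost every type best responds. Its efficiency gains and budget surplus are
\[
\Eff=\E[(v-c)q],\qquad \Bud=\E[t_b-t_s].
\]

\begin{defn}
A mechanism is {\bf voluntary} if every type of each agent has a message whose payoff is nonnegative against all messages of the other agent.
\end{defn}

For direct mechanisms, BIC and IIR denote Bayesian incentive compatibility and interim individual rationality under $H$, for almost every type. DSIC and EIR denote dominant strategy incentive compatibility and ex-post individual rationality. By the revelation principle, an equilibrium of a voluntary mechanism induces a BIC and IIR direct mechanism. Adding the two participation constraints gives
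\begin{equation}\label{eq:ir}
\Bud\le\Eff\le\E(v-c)^+\le1.
\end{equation}

\begin{defn}
The {\bf min-max value} is
\[
V(F,G)=\inf_{H\in\mathcal H}\ \sup\{\Eff:\ \text{the mechanism is BIC and IIR under $H$, and }\Bud\ge0\}.
\]
\end{defn}

\begin{defn}
In the {\bf platform problem}, $N$ pairs arrive in turn, and each participates once. The designer posts a voluntary mechanism for each pair, knowing only $F$, $G$, $N$ and past payments. Pair $t$ draws fresh types from some $H_t\in\mathcal H$ and plays some equilibrium. An adversary who sees the history and the posted mechanism chooses both $H_t$ and the equilibrium.
\end{defn}

\subsection{The benchmark and the constant}

Let $\phi(x)=\int_0^x\one\{G(p)>F(p)\}\,dp$. For all $v,c$ and all $H\in\mathcal H$,
\begin{equation}\label{eq:phi}
(v-c)^+\ge\phi(v)-\phi(c),\qquad \E[\phi(v)-\phi(c)]=W.
\end{equation}
Under the comonotone coupling, $\Pr(c\le p<v)=(G(p)-F(p))^+$, so $\E(v-c)^+=W$. That coupling is a weak limit of members of $\mathcal H$: match small quantile blocks and draw independently within them. Hence $W=\inf_{H\in\mathcal H}\E(v-c)^+$.

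Let $z\in(0,1)$ and $u_*\in(\frac12,1)$ be the unique solutions of the first two equations below, and define $\kappa$ by the third:
\begin{equation}\label{eq:kappa}
z(1-\ln z)=\tfrac12,\qquad u_*=1-z+2z\ln u_*,\qquad \kappa=\frac{u_*^2}{u_*-z}.
\end{equation}
Then $z\approx0.18668$, $u_*\approx0.65579$ and $\kappa\approx0.91676$. Define $\rho_*\approx2.978$ by $u_*^{1+\rho_*}=z$, and let $\tau_*=1/\rho_*$.

\section{Main results}\label{results}

The first theorem guarantees a weighted sum of efficiency and budget surplus.

\begin{theorem}\label{th:weighted}
Fix $F,G$, $\epsilon>0$ and $0<\tau_0<\tau_1$. There are voluntary mechanisms $M_\tau$, $\tau\in[\tau_0,\tau_1]$, with uniformly bounded payments and the following property. Under every $H\in\mathcal H$, $M_\tau$ has an equilibrium, and every equilibrium satisfies
\[
\Eff+\tau\Bud\ge\kappa W-\epsilon.
\]
\end{theorem}

A single $M_\tau$ may run a deficit. Varying $\tau$ removes it.

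\begin{theorem}\label{th:balance}
Fix $F,G$.
\begin{enumerate}
\item[(a)] $\kappa W\le V(F,G)\le W$.
\item[(b)] For every $\epsilon>0$ and all sufficiently large $N$, the platform has a policy under which, against every adversary, expected gains per pair are at least $\kappa W-\epsilon$ and the expected total budget surplus is nonnegative.
\end{enumerate}
\end{theorem}

For independent types, expected budget balance can be converted into exact budget balance (Liu et al., 2026, Proposition 3.1). Part (a) thus also shows that the classical second best is at least $\kappa W\ge\kappa(\E v-\E c)$.

\begin{theorem}\label{th:tight}
Let $G$ have a Riemann integrable density $g$ supported in $[0,\bar c]$, where $\bar c<1$. For $0<\delta<1-\bar c$ let $F_\delta(x)=G(x-\delta)$, so that $W=\delta$. There are $H_\delta\in\mathcal H$ under which every BIC and IIR mechanism satisfies
\[
\Eff+\tau_*\Bud\le(\kappa+o(1))\,\delta\qquad\text{as }\delta\to0.
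\]
Hence $V(F_\delta,G)=(\kappa+o(1))\delta$, and no larger constant can replace $\kappa$ in Theorem \ref{th:weighted} or in either part of Theorem \ref{th:balance}.
\end{theorem}

For these marginals, a posted price $p$ yields $\delta\,(G(p)-G(p-\delta))\le\delta^2\sup g$ under the comonotone coupling. Our last result shows that the improvement from order $\delta^2$ to order $\delta$ needs Bayesian incentives.

\begin{prop}\label{prop:dsic}
Let $G$ be uniform on $[0,1-\delta]$ and $F$ uniform on $[\delta,1]$, where $0<\delta\le e^{-2}$. There is $H\in\mathcal H$ under which every DSIC and EIR mechanism with $\Bud\ge0$ has $\Eff=O(\delta^2\ln^2(1/\delta))$.
\end{prop}

\section{Proofs of the guarantees}\label{proofs}

Throughout, we assume $\epsilon<1$ and write $\rho=1/\tau$.

\subsection{Proof of Theorem \ref{th:weighted}}

Fix a large integer $n$. A buyer's message is a {\sl list} $b=(b_k,\ldots,b_n)$ of numbers in $[0,1]$, whose {\sl rank} $k\in\{0,\ldots,n\}$ he also chooses. We call $b_k$ the {\sl head} and the remaining entries the {\sl tail}. The head will be a truthful report, and a longer list asks for more trade. For $k\ge1$, let $b^+=(b_k,b_k,b_{k+1},\ldots,b_n)$, a list of rank $k-1$ with the same head. The seller likewise sends a list $a=(a_l,\ldots,a_n)$ of rank $l$.

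Given $(q,t_b,t_s)$ defined on lists, let $U_b=b_kq-t_b$ and $U_s=t_s-a_lq$. Call the mechanism {\sl admissible} if:
\begin{enumerate}
\item[(i)] $U_b$, $U_s$ and $(b_k-a_l)q$ are continuous for each pair of ranks;
\item[(ii)] a truthful head is optimal for each agent, given any tail of his own and any list of the other agent;
\item[(iii)] $q=t_b=t_s=0$ when either rank is $n$.
\end{enumerate}
Its {\sl score} is
\begin{align*}
S(b,a)={}&(b_k-a_l)q+\tau(t_b-t_s)\\
&+\tau k\,[U_b(b^+,a)-U_b(b,a)]+\tau l\,[U_s(b,a^+)-U_s(b,a)].
\end{align*}
Terms with coefficient $k=0$ or $l=0$ are always read as zero. For lists $b,a$ of rank $0$, write $S_{kl}$ for the score at $(b_k,\ldots,b_n)$ and $(a_l,\ldots,a_n)$. We use the same subscripts for other functions of lists.

The first lemma reduces the theorem to a deterministic inequality.

\begin{lemma}\label{lem:fees}
Suppose an admissible mechanism satisfies, for all lists $b,a$ of rank $0$,
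\begin{equation}\label{eq:path}
\sum_{k,l=0}^nS_{kl}\ \ge\ \kappa(n+1)\sum_{k=0}^n[\phi(b_k)-\phi(a_k)]-(n+1)^2\,\frac\epsilon2 .
\end{equation}
Then there is a voluntary mechanism that has an equilibrium under every $H\in\mathcal H$, and all of whose equilibria satisfy $\Eff+\tau\Bud\ge\kappa W-\epsilon$.
\end{lemma}

\begin{proof}
{\sc Step 1.} We add fees that bound the score at every pair of lists. Put
\[
\xi_{kl}=S_{kl}-\kappa[\phi(b_k)-\phi(a_l)]+\epsilon/2 .
\]
This is a continuous function of $b_k,\ldots,b_n,a_l,\ldots,a_n$, and $\sum_{k,l}\xi_{kl}\ge0$ by \eqref{eq:path}. At ranks $(k,l)$, charge the buyer and the seller the additional fees
\[
P^b_{kl}=\frac1{\tau(k+1)}\sum_{i>k}\xi_{il},\qquad
P^s_{kl}=\frac{\one\{k=0\}}{\tau(l+1)}\sum_{j>l}\sum_{i=0}^n\xi_{ij}.
\]
Both use only submitted entries. An agent's fee does not depend on his own head, and is zero when his rank is $n$. The fees lower the score by the sum of
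\begin{align*}
\tau\big[kP^b_{k-1,l}-(k+1)P^b_{kl}\big]&=\xi_{kl}-\one\{k=0\}\sum_i\xi_{il},\\
\tau\big[lP^s_{k,l-1}-(l+1)P^s_{kl}\big]&=\one\{k=0\}\sum_i\xi_{il}-\one\{k=l=0\}\sum_{i,j}\xi_{ij}.
\end{align*}
This sum is at most $\xi_{kl}$. So the score $\widehat S$ of the mechanism with fees satisfies
\begin{equation}\label{eq:point}
\widehat S(b,a)\ge\kappa[\phi(b_k)-\phi(a_l)]-\epsilon/2\qquad\text{for all lists }b,a.
\end{equation}

\noindent{\sc Step 2.} We make truthful heads strictly optimal. Let $\eta=\epsilon/(4+2\tau)$. Give weight $1-\eta$ to the mechanism with fees, and weight $\eta$ to the rule
\begin{equation}\label{eq:aux}
q=\frac{1+b_k-a_l}2,\qquad t_b=\frac{b_k^2}4,\qquad t_s=\frac{3-a_l^2}4 .
\end{equation}
Under \eqref{eq:aux}, each agent's payoff is strictly concave in his head, and is maximized and nonnegative at his true type. By (ii), any message with an untruthful head is now strictly dominated. A truthful list of rank $n$ gives a nonnegative payoff, so the mechanism is voluntary.

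With truthful heads, agents choose tails from a compact metric space, and payoffs are jointly continuous in types and tails. Also, $H$ is absolutely continuous with respect to the product of its marginals. A Bayesian game with compact type spaces and these properties has an equilibrium (Milgrom and Weber, 1985, Theorem 1 and Proposition 1).

\medskip\noindent{\sc Step 3.} Take any equilibrium. Almost surely $b_k=v$ and $a_l=c$. Replacing $b$ by $b^+$ does not affect \eqref{eq:aux}, and its expected benefit given $(v,b)$ is nonpositive. The same holds for the seller. Hence the last two terms of $\widehat S$ have nonpositive expectation. By \eqref{eq:point} and \eqref{eq:phi}, its first two terms together have expectation at least $\kappa W-\epsilon/2$. Therefore
\[
\Eff+\tau\Bud\ge(1-\eta)(\kappa W-\epsilon/2)-\eta(1+\tau)\ge\kappa W-\epsilon.\qedhere
\]
\end{proof}

We will construct admissible mechanisms for which
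\begin{equation}\label{eq:goal}
\sum_{k,l}S_{kl}\ \ge\ \kappa n\sum_{k=1}^n[\phi(b_k)-\phi(a_k)]-O(n\ln n),
\end{equation}
with an implied constant depending only on $\tau_0$. Since $0\le\phi\le1$, one large $n$ then gives \eqref{eq:path} for all $\tau\in[\tau_0,\tau_1]$. The payments in these mechanisms lie in $[0,1]$, so the fees are uniformly bounded. Theorem \ref{th:weighted} will follow.

Let $Z$ have density $(1+\rho)x^\rho$ on $[0,1]$. For $0\le K\le n-1$, let
\[
p_K(k)=\E\Big[\binom KkZ^k(1-Z)^{K-k}\Big]\quad\text{for }0\le k\le K,
\]
and $p_K(k)=0$ otherwise. For a sequence $m$, define $(Tm)(k)=m(k)+\tau k\,[m(k-1)-m(k)]$.

\begin{lemma}\label{lem:thin}
We have $(Tp_K)(k)=(1+\tau)\one\{k=K+1\}+\Delta_K(k)$, where
\[
\sum_{K=0}^{n-1}\sum_{k=0}^n|\Delta_K(k)|\le2(1+\rho)(1+\ln n).
\]
\end{lemma}

\begin{proof}
The beta integral gives $kp_K(k)=(k+\rho)p_K(k-1)$ for $1\le k\le K$, and $p_K(K)=(1+\rho)/(K+1+\rho)$. Thus $(Tp_K)(k)=p_K(k)-p_K(k-1)$ for $k\le K$, and
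\[
(Tp_K)(K+1)=\tau(K+1)p_K(K)=1+\tau-p_K(K).
\]
So $\Delta_K(k)=p_K(k)-p_K(k-1)$ for every $k$. As $p_K$ increases up to $K$, we get $\sum_k|\Delta_K(k)|=2p_K(K)$. Summing over $K$ gives the bound.
\end{proof}

The next two lemmas ensure that our trading probabilities do not exceed one. They are proved in the Appendix. Let $\Lambda(x)=\int_0^x(1-u^\rho)\,du$, and let $U$ be uniform on $[0,1]$ and independent of $Z$.

\begin{lemma}\label{lem:ineq}
If $\rho\ge1$, then $\Lambda(x)+\Lambda(y)-\Lambda(1)\le xy/\kappa$ for all $x,y\in[0,1]$. Equality holds at $\rho=\rho_*$ and $x=y=u_*$.
\end{lemma}

\begin{lemma}\label{lem:couple}
If $0<\rho<1$, there is a pair $(Z_1,Z_2)$, independent of $U$, such that each $Z_i$ is distributed as $Z$ and $(UZ_1,(1-U)Z_2)$ has a density bounded by $(1+\tau)/\kappa$.
\end{lemma}

\noindent{\sc Case 1: $\tau\le1$.} Let $\beta_k(x)=\binom{n-1}kx^k(1-x)^{n-1-k}$ for $k<n$, and $\beta_n=0$. A $\mathrm{Bin}(n-1,U)$ variable is uniform on $\{0,\ldots,n-1\}$. Keeping each success with probability $Z$ gives a $\mathrm{Bin}(n-1,UZ)$ variable, and $UZ$ has density $(1+\tau)(1-x^\rho)$. Hence
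\[
r(k):=\frac{\kappa n}{1+\tau}\sum_{K=0}^{n-1}p_K(k)=\kappa n^2\int_0^1(1-x^\rho)\beta_k(x)\,dx .
\]
For $k<n$, $n\beta_k$ is the density of the $(k+1)$th smallest of $n$ independent uniform variables. So $r$ is decreasing.

We seek a matrix $(Q_{kl})_{0\le k,l<n}$ with entries in $[0,1]$ whose row sums and column sums both equal $r$. Write $r(A)=\sum_{k\in A}r(k)$. By the max-flow min-cut theorem, such a matrix exists if
\[
r(A)+r(B)-\sum_kr(k)\le|A|\,|B|\qquad\text{for all }A,B\subseteq\{0,\ldots,n-1\}.
\]
The function $\sum_{k\in A}\beta_k$ lies in $[0,1]$ and has integral $|A|/n$. Since $1-x^\rho$ decreases, $r(A)\le\kappa n^2\Lambda(|A|/n)$. Also $\sum_kr(k)=\kappa n^2\Lambda(1)$. The condition therefore follows from Lemma \ref{lem:ineq}.

As in Gershkov et al.\ (2013), choose such a matrix with the least sum of squares. It is nonincreasing in each index. Indeed, suppose $Q_{kl}<Q_{k+1,l}$. Since $r(k)\ge r(k+1)$, some $j$ has $Q_{kj}>Q_{k+1,j}$. Raising $Q_{kl},Q_{k+1,j}$ and lowering $Q_{k+1,l},Q_{kj}$ by the same small amount preserves the constraints and lowers the sum of squares. The other index is symmetric. Put $Q_{kl}=0$ if $k=n$ or $l=n$.

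The mechanism runs the Vickrey--Clarke--Groves rule on the heads with probability $Q_{kl}$:
\[
q=Q_{kl}\one\{b_k>a_l\},\qquad t_b=a_lq,\qquad t_s=b_kq .
\]
It is admissible, and $S_{kl}=(b_k-a_l)^+w_{kl}$, where
\[
w_{kl}=(1-\tau)Q_{kl}+\tau k(Q_{k-1,l}-Q_{kl})+\tau l(Q_{k,l-1}-Q_{kl})\ge0 .
\]
The sum $\sum_l[lQ_{k,l-1}-(l+1)Q_{kl}]$ telescopes to zero. Hence $\sum_lw_{kl}=(Tr)(k)$, and similarly $\sum_kw_{kl}=(Tr)(l)$. By \eqref{eq:phi},
\[
\sum_{k,l}S_{kl}\ge\sum_{k,l}w_{kl}[\phi(b_k)-\phi(a_l)]=\sum_k(Tr)(k)\,[\phi(b_k)-\phi(a_k)].
\]
Lemma \ref{lem:thin} now gives \eqref{eq:goal}.

\medskip\noindent{\sc Case 2: $\tau>1$.} The weights $w_{kl}$ could now be negative, so we base trade on the tails. Take $U,Z_1,Z_2$ from Lemma \ref{lem:couple}. Draw $I\sim\mathrm{Bin}(n-1,U)$. Then draw $I_1\sim\mathrm{Bin}(I,Z_1)$ and $I_2\sim\mathrm{Bin}(n-1-I,Z_2)$, conditionally independently. Define
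\[
Q^K_{kl}=\frac{\kappa n^2}{1+\tau}\Pr(I=K,\ I_1=k,\ I_2=l),
\]
and write $L=n-1-K$. The matrix $Q^K$ vanishes unless $k\le K$ and $l\le L$. Its row sums are $\frac{\kappa n}{1+\tau}p_K$ and its column sums are $\frac{\kappa n}{1+\tau}p_L$.

Given $(UZ_1,(1-U)Z_2)=(x,y)$, the pair $(I_1,I_2)$ is trinomial with $n-1$ trials and probabilities $x,y$. Each trinomial probability has integral $1/(n(n+1))$ over the triangle $x,y\ge0$, $x+y\le1$. Lemma \ref{lem:couple} therefore gives $\sum_KQ^K_{kl}\le1$.

Let $J(x)=\min\{1,nx^+\}$, and define
\[
q_{kl}=\sum_{K=0}^{n-1}Q^K_{kl}\,J(b_{K+1}-a_{L+1}),\qquad t_b=t_s=0 .
\]
The nonzero terms involve only tail entries, so the mechanism is well defined and admissible. Its score is
\[
S_{kl}=b_k\big[q_{kl}+\tau k(q_{k-1,l}-q_{kl})\big]-a_l\big[q_{kl}+\tau l(q_{k,l-1}-q_{kl})\big].
\]
Summing and applying Lemma \ref{lem:thin},
\begin{align*}
\sum_{k,l}S_{kl}&=\frac{\kappa n}{1+\tau}\sum_KJ(b_{K+1}-a_{L+1})\Big[\sum_kb_k(Tp_K)(k)-\sum_la_l(Tp_L)(l)\Big]\\
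&\ge\kappa n\sum_K(b_{K+1}-a_{L+1})\,J(b_{K+1}-a_{L+1})-O(n\ln n).
\end{align*}
We have $xJ(x)\ge x^+-1/n$, and both $K+1$ and $L+1$ run through $1,\ldots,n$. So \eqref{eq:phi} gives \eqref{eq:goal}. This proves Theorem \ref{th:weighted}.\qed

\subsection{Proof of Theorem \ref{th:balance}}

The bound $V\le W$ follows from \eqref{eq:ir}. If $W=0$, never trading proves the rest, so let $W>0$.

We use the following {\sl spread mechanism}. Draw independent uniform prices $p,p'\in[0,1]$. If the reports satisfy $c<p'<p<v$, trade, charge the buyer $p$ and pay the seller $p'$. This is DSIC and EIR. By Jensen's inequality, under every $H\in\mathcal H$ it has $\Bud=\E[((v-c)^+)^3]/6\ge W^3/6$.

\medskip\noindent{\sc Part} (a). Fix $H$. The set of pairs $(\Eff,\Bud)$ of BIC and IIR mechanisms is convex. Suppose it misses the quadrant $[\gamma,\infty)\times[0,\infty)$ for some $\gamma<\kappa W$. By separation, there are $\alpha,\beta\ge0$, not both zero, with $\alpha\Eff+\beta\Bud\le\alpha\gamma$ on the whole set.

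The spread mechanism rules out $\alpha=0$. The Vickrey--Clarke--Groves mechanism has $\Eff\ge W$, which rules out $\beta=0$. Thus $\Eff+(\beta/\alpha)\Bud\le\gamma$ for all BIC and IIR mechanisms. This contradicts Theorem \ref{th:weighted} and the revelation principle.

\medskip\noindent{\sc Part} (b). Mix the spread mechanism with a small weight on \eqref{eq:aux}. Truth-telling is then strictly dominant, and $\Eff\ge\Bud\ge W^3/7$ under every $H$. Post this mechanism to the first $\lceil\epsilon N/4\rceil$ pairs.

Let $\alpha=\epsilon W^3/84$. For the other $N'$ pairs, use Theorem \ref{th:weighted} with accuracy $\alpha$ and range $[\alpha,1/\alpha]$. Let $C$ bound $|t_b-t_s|$ in these mechanisms. We choose weights $\theta_t$ by projected gradient descent (Zinkevich, 2003). Start at $\theta_1=1$, post $M_{\theta_t}$, and observe the net payment $s_t=t_b-t_s$. Let $\theta_{t+1}$ be the point of $[\alpha,1/\alpha]$ nearest to $\theta_t-s_t/\sqrt{N'}$. For each $\theta$ in this interval,
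\[
(\theta_{t+1}-\theta)^2\le(\theta_t-\theta)^2-2(\theta_t-\theta)s_t/\sqrt{N'}+C^2/N'.
\]
Summing gives $\sum_t(\theta_t-\theta)s_t\le(\alpha^{-2}+C^2)\sqrt{N'}/2$, which is at most $\alpha N'$ for large $N$.

Let $\overline\Eff$ and $\overline\Bud$ be the expected averages over these $N'$ pairs. Theorem \ref{th:weighted} applies after every history, so
\[
\overline\Eff+\theta\,\overline\Bud\ge\kappa W-2\alpha\qquad\text{for all }\theta\in[\alpha,1/\alpha].
\]
Both averages are at most $1$ by \eqref{eq:ir}. Taking $\theta=\alpha$ gives $\overline\Eff\ge\kappa W-3\alpha$. Taking $\theta=1/\alpha$ gives $\overline\Bud\ge-3\alpha$.

The expected surplus of the first phase is at least $\epsilon NW^3/28=3\alpha N$, which covers this deficit. For large $N$ we have $N'/N\ge1-\epsilon/2$. Expected gains per pair are then at least $\kappa W-3\alpha-\epsilon/2\ge\kappa W-\epsilon$.\qed

\section{Worst distributions}\label{worst}

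The comonotone distribution is worst for a posted price, but it lets each agent infer the other's type. To limit Bayesian mechanisms, we replace it by many small markets with independent types.

\subsection{Proof of Theorem \ref{th:tight}}

In this proof $\rho=\rho_*$ and $\tau=\tau_*$.

\medskip\noindent{\sc Step 1.} We describe one small market. Let $\psi(u)=\min\{1,(u_*/u)^{1+\rho}\}$. Direct integration gives
\begin{equation}\label{eq:psi}
\int_0^u\psi(x)\,dx+\tau u\psi(u)=(1+\tau)\min\{u,u_*\}.
\end{equation}
Let $v^\circ=\psi(U_1)$ and $c^\circ=1-\psi(U_2)$, with $U_1,U_2$ independent and uniform. By \eqref{eq:psi} at $u=1$ and the equality case of Lemma \ref{lem:ineq},
\[
d:=\E[v^\circ-c^\circ]=2(1+\tau)u_*-2\tau z-1=(1+\tau)[2\Lambda(u_*)-\Lambda(1)]=\frac{(1+\tau)u_*^2}\kappa .
\]
In particular $0<d<1$. Put $\sigma=\delta/d$, and call $(y+\sigma v^\circ,\,y+\sigma c^\circ)$ the {\sl copy at $y$}.

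Suppose $v$ and $c$ are independent and atomless, with quantile functions uniformly within $\eta$ of those of the copy at $y$. We claim that every BIC and IIR mechanism satisfies
\begin{equation}\label{eq:small}
\Eff+\tau\Bud\le\kappa\delta+2(1+\tau)\eta .
\end{equation}
Write $v=v(U_1)$ with $v(\cdot)$ decreasing, and $c=c(U_2)$ with $c(\cdot)$ increasing, both left-continuous. By BIC, the buyer's interim trading probability at quantile $u$ equals $\mu([u,1])$ almost everywhere, for some measure $\mu$ on $[0,1]$. By the envelope argument of Myerson (1981) and IIR, his expected payment is at most that of the corresponding lottery over posted prices, $\int uv(u)\,\mu(du)$. Using \eqref{eq:psi},
\begin{align*}
\E[vq+\tau t_b]&\le\int\Big[\int_0^uv(x)\,dx+\tau uv(u)\Big]\mu(du)\\
&\le(1+\tau)\,\E\big[(y+\eta+\sigma\one\{U_1\le u_*\})\,q\big].
\end{align*}
The symmetric argument for the seller gives
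\[
\E[cq+\tau t_s]\ge(1+\tau)\,\E\big[(y+\sigma-\eta-\sigma\one\{U_2\le u_*\})\,q\big].
\]
The quantity $\one\{U_1\le u_*\}+\one\{U_2\le u_*\}-1$ equals $1$ with probability $u_*^2$ and is otherwise nonpositive. Subtracting gives $\Eff+\tau\Bud\le(1+\tau)(\sigma u_*^2+2\eta)$, which is \eqref{eq:small}.

\medskip\noindent{\sc Step 2.} We fit copies inside the given marginals. Extend $g$ by zero to the real line, and let $g_\delta(y)=\inf\{g(x):|x-y|<2\sigma\}$. Since $g$ is continuous almost everywhere, $g_\delta\to g$ in $L^1$.

Mix the copies with weight $g_\delta(y)\,dy$, and let $F_1,G_1$ be the resulting sub-probability distribution functions. Their densities satisfy
\[
\E g_\delta(x-\sigma v^\circ)\le g(x-\delta),\qquad \E g_\delta(x-\sigma c^\circ)\le g(x).
\]
Thus the remainders $F_2=F_\delta-F_1$ and $G_2=G-G_1$ describe nonnegative measures of equal mass. Moreover,
\[
\frac{(G-F_\delta)(p)}\delta=\int_0^1g(p-\delta x)\,dx,\qquad
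\frac{(G_1-F_1)(p)}\delta=\frac1d\,\E\int_{c^\circ}^{v^\circ}g_\delta(p-\sigma x)\,dx,
\]
where the last integral is signed. Translation is continuous in $L^1$, so both functions converge to $g$ in $L^1$. Hence $\int|G_2-F_2|=o(\delta)$. Couple the remainders comonotonically. Their total first-best gains are then $\int(G_2-F_2)^+=o(\delta)$.

\medskip\noindent{\sc Step 3.} We let each agent's type reveal his market. Divide the line into cells of length $\delta^2$. Group the copies by the cell containing $y$, and group the remainder by the pair of cells containing $(v,c)$. This gives finitely many groups $m$, with masses $\omega_m>0$ and normalized marginals $F^m,G^m$.

Cut each cell $I$ into intervals $I_m$ with $F_\delta(I_m)=\omega_mF^m(I)$. Let $\widetilde F^m$ be $F_\delta$ conditioned on $\bigcup_II_m$, and define $\widetilde G^m$ in the same way. These distributions give each cell the same mass as $F^m$ and $G^m$ do. Set
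\[
H_\delta=\sum_m\omega_m\,\widetilde F^m\times\widetilde G^m\in\mathcal H .
\]
Each agent's type determines $m$. A mechanism that is BIC and IIR under $H_\delta$ is therefore BIC and IIR under each product.

In a group of copies, \eqref{eq:small} applies with $\eta=2\delta^2$. In a remainder group, \eqref{eq:ir} gives $\Eff+\tau\Bud\le(1+\tau)\E(v-c)^+$, and this step has changed $\E(v-c)^+$ by at most $2\delta^2$. Averaging over groups gives $\Eff+\tau\Bud\le\kappa\delta+o(\delta)$.

With Theorem \ref{th:balance}(a), this gives $V(F_\delta,G)=(\kappa+o(1))\delta$. By the revelation principle, the bound also holds in every equilibrium of every voluntary mechanism. For the platform problem, take $H_t=H_\delta$ for all $t$ and sum over pairs.\qed

\subsection{Proof of Proposition \ref{prop:dsic}}

Let $m=1-\delta$ and $1+\tau=\ln(1/\delta)$. Let $D\ge\delta$ be independent of $c$, with tail $\Phi(x)=\Pr(D>x)=(\delta/x)^{2\tau/(1+\tau)}$ and density $h$. Then
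\[
(1+\tau)xh(x)=2\tau\Phi(x),\qquad \Phi(x)\le e^2\delta^2/x^2\qquad\text{for }\delta\le x\le1 .
\]
Put $v=\delta+((c+D-\delta)\bmod m)$. This is uniform on $[\delta,1]$, and the law of $(v,c)$ lies in $\mathcal H$.

Let $u_b,u_s\ge0$ be the ex-post payoffs in a DSIC and EIR mechanism. Then
\[
\Eff+\tau\Bud=\E\big[(1+\tau)(v-c)q-\tau(u_b+u_s)\big].
\]
If $c+D\ge1$, then $v\le c$ unless $D>m$. So this event contributes at most $(1+\tau)\Phi(m)$.

On the complementary event, $(v,c)$ has density $h(v-c)/m$ on $\{c\ge0,\ c+\delta\le v<1\}$. The envelope formula and EIR give
\[
u_b(v,c)\ge\int_{c+\delta}^vq(x,c)\,dx,\qquad u_s(v,c)\ge\int_c^{v-\delta}q(v,y)\,dy .
\]
Substitute these bounds and change the order of integration. With $x=v-c$, the coefficient of $q(v,c)/m$ is
\[
(1+\tau)xh(x)-\tau[\Phi(x)-\Phi(1-c)]-\tau[\Phi(x)-\Phi(v)]=\tau[\Phi(1-c)+\Phi(v)].
\]
Since $q\le1$ and $\Bud\ge0$,
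\[
\Eff\le(1+\tau)\Phi(m)+\frac{2\tau}m\int_\delta^1x\Phi(x)\,dx=O\big(\delta^2\ln^2(1/\delta)\big).
\]
This proves the proposition.\qed

\section{Concluding remarks}

When the budget is pooled across many pairs, private information costs a correlation-robust designer at most about $8.3$ percent of what she could guarantee by observing the types. This loss is approached when the two marginals are small shifts of each other.

Our mechanisms are much less simple than a posted price. They rely on risk neutrality and on a common prior within each pair, and their fees can be large. Participation is voluntary at the interim stage, but an agent may lose money ex post.

We leave two questions open. We have determined $V(F,G)$ asymptotically for small shifts, but for general marginals only within the factor $\kappa$. We also do not know whether one fixed mechanism for a single pair can approach $\kappa W$ and avoid an expected deficit in every equilibrium under every $H\in\mathcal H$.

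\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babaioff, M., N. Nisan and A. Shaulker (2026): ``The Power and Limits of Money Burning in Bilateral Trade,'' arXiv:2611.05505.

Bei, X., B. Li, W. Wu and S. Zhou (2026): ``Second-Best Gains from Trade in Matching Markets,'' arXiv:2609.18724.

Bergemann, D., Y. Cai, K. Wang, J. Wu and R. Xu (2026): ``Second-Best Trade Is Half Efficient in Multidimensional Markets,'' arXiv:2611.14489.

Bernasconi, M., M. Castiglioni, A. Celli and F. Fusco (2024): ``No-Regret Learning in Bilateral Trade via Global Budget Balance,'' \emph{STOC}.

Brooks, B. and S. Du (2021): ``Optimal Auction Design with Common Values: An Informationally Robust Approach,'' \emph{Econometrica}, 89, 1313--1360.

Brooks, B. and S. Du (2024): ``On the Structure of Informationally Robust Optimal Mechanisms,'' \emph{Econometrica}, 92, 1391--1438.

Cr\'emer, J. and R. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56, 1247--1257.

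Deng, Y., J. Mao, B. Sivan and K. Wang (2022): ``Approximately Efficient Bilateral Trade,'' \emph{STOC}.

Dobzinski, S. and A. Shaulker (2024): ``Bilateral Trade with Correlated Values,'' \emph{STOC}; arXiv:2308.09964.

Gershkov, A., J. Goeree, A. Kushnir, B. Moldovanu and X. Shi (2013): ``On the Equivalence of Bayesian and Dominant Strategy Implementation,'' \emph{Econometrica}, 81, 197--220.

Hartline, J. (2026): ``Robustness in Mechanism Design,'' arXiv:2610.01805.

Liu, Z., Y. Qin, Z. Ren and Z. Wang (2026): ``Second-Best Bilateral Trade is $1/2$ Efficient,'' arXiv:2606.03849.

Malik, K. (2022): ``Optimal Robust Mechanism in Bilateral Trading,'' arXiv:2212.14367.

McAfee, R. P. and P. Reny (1992): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60, 395--421.

Milgrom, P. and R. Weber (1985): ``Distributional Strategies for Games with Incomplete Information,'' \emph{Mathematics of Operations Research}, 10, 619--632.

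Myerson, R. (1981): ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6, 58--73.

Myerson, R. and M. Satterthwaite (1983): ``Efficient Mechanisms for Bilateral Trading,'' \emph{Journal of Economic Theory}, 29, 265--281.

Zinkevich, M. (2003): ``Online Convex Programming and Generalized Infinitesimal Gradient Ascent,'' \emph{ICML}.
\par}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ineq}}

Let $\Theta(x,y)=\Lambda(x)+\Lambda(y)-\Lambda(1)-xy/\kappa$. Since $\Lambda$ increases and $\Lambda(x)\le x$, we have $\Theta\le0$ on the boundary of $[0,1]^2$. Suppose $\Theta$ has a positive maximum, necessarily at an interior point $(x,y)$.

\medskip\noindent{\sc Step 1.} We show that $x=y$. The first-order and second-order conditions give
\[
1-x^\rho=y/\kappa,\qquad 1-y^\rho=x/\kappa,\qquad \rho(xy)^{(\rho-1)/2}\ge1/\kappa .
\]
The last inequality excludes $\rho=1$. If $x\ne y$, put $s=\frac12|\ln(y/x)|$ and subtract the first two equations:
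\[
\frac1\kappa=\frac{y^\rho-x^\rho}{y-x}=(xy)^{(\rho-1)/2}\,\frac{\sinh\rho s}{\sinh s}>\rho(xy)^{(\rho-1)/2}.
\]
This is a contradiction, so $x=y=:u$. From $u/\kappa=1-u^\rho\ge1-u$ we get $u>0.47$.

\medskip\noindent{\sc Step 2.} We bound $\Theta(u,u)$. By \eqref{eq:kappa}, the tangent to the exponential function at $\ln z$ gives $e^s\ge\frac12+zs$ for all $s$. Taking $s=(1+\rho)\ln u$,
\[
\Theta(u,u)=2u-1+\frac{1-2u^{1+\rho}}{1+\rho}-\frac{u^2}\kappa\ \le\ 2u-1-2z\ln u-\frac{u^2}\kappa=:\chi(u).
\]
On $[0.47,1]$ we have $\chi''(u)=2z/u^2-2/\kappa<0$, and \eqref{eq:kappa} gives $\chi(u_*)=\chi'(u_*)=0$. Hence $\chi\le0$ on this interval, a contradiction.

At $\rho=\rho_*$ and $u=u_*$ the tangent inequality is an equality, so $\Theta(u_*,u_*)=\chi(u_*)=0$.\qed

\subsection{Proof of Lemma \ref{lem:couple}}

{\sc Step 1.} We define the pair. Let $Z'$ be distributed as $Z$ and let $R$ have density $2x$ on $[0,1]$, with $U,Z,Z',R$ independent. By an independent lottery, set
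\[
(Z_1,Z_2)=\begin{cases}
(Z,Z')&\text{with probability }(1-\rho)/2,\\
(R,R)&\text{with probability }\rho(1+\rho)/2,\\
(RZ,R)\text{ or }(R,RZ)&\text{with probability }(1-\rho^2)/4\text{ each.}
\end{cases}
\]
For $s\ge0$, let $m_s=\E Z^s=(1+\rho)/(1+\rho+s)$. Then
\[
\E Z_i^s=\frac{1-\rho}2\,m_s+\frac2{2+s}\Big[\frac{(1+\rho)^2}4+\frac{1-\rho^2}4\,m_s\Big]=m_s .
\]
Moments determine a distribution on $[0,1]$, so each $Z_i$ is distributed as $Z$.

\medskip\noindent{\sc Step 2.} We compute the density $f$ of $(UZ_1,(1-U)Z_2)$ on the triangle $x,y>0$, $x+y<1$. Write $\omega(u)=u(1-u)$. The choices $(Z,Z')$, $(R,R)$ and $(RZ,R)$ give, respectively, the densities
\[
(1+\rho)^2(xy)^\rho\int_x^{1-y}\omega^{-1-\rho}\,du,\qquad 2,\qquad 2(1+\tau)\Big[1-\Big(\frac x{1-y}\Big)^\rho\Big].
\]
The fourth choice is symmetric to the third. Since $1+\tau=(1+\rho)/\rho$, averaging gives
\[
\frac{f(x,y)}{1+\tau}=1+\frac{1-\rho^2}2(xy)^\rho\Big[\rho\int_x^{1-y}\omega^{-1-\rho}\,du-\omega(x)^{-\rho}-\omega(y)^{-\rho}\Big].
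\]

\noindent{\sc Step 3.} We bound this expression. The derivative of $(2u-1)\omega(u)^{-\rho}$ is $\rho\omega^{-1-\rho}-(4\rho-2)\omega^{-\rho}$. The bracket therefore equals
\[
(4\rho-2)\int_x^{1-y}\omega^{-\rho}\,du-2x\,\omega(x)^{-\rho}-2y\,\omega(y)^{-\rho}.
\]
If $\rho\le\frac12$, it is negative and we are done. Let $\rho>\frac12$, and write $x=\sin^2\alpha$ and $y=\sin^2\beta$ with $\alpha,\beta>0$ and $\alpha+\beta<\pi/2$. Since $xy\le\omega(u)$ on $[x,1-y]$,
\[
\int_x^{1-y}\Big(\frac{xy}\omega\Big)^\rho du\le\int_x^{1-y}\Big(\frac{xy}\omega\Big)^{1/2}du=(\pi-2\alpha-2\beta)\sin\alpha\sin\beta\le\frac{\pi^3}{108}.
\]
The last step uses $\sin\alpha\sin\beta\le\alpha\beta$ and the inequality of arithmetic and geometric means. Finally, $(1-\rho^2)(2\rho-1)\le2(1-\rho)(2\rho-1)\le\frac14$. Hence
\[
\frac{f(x,y)}{1+\tau}\le1+\frac{\pi^3}{432}<1.08<\frac1\kappa .
\]
This proves the lemma.\qed

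\end{document}
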